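# Utilizing Free Clients at the Minimax Rate in Prioritized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Prioritized Federated Learning, a server minimizes the objective of a set of priority clients and may also draw on free clients of unknown usefulness. The FedALIGN guarantee of Ravi and Shomorony has a bias that need not vanish, and its noise term does not improve as free clients join. How much can these clients help? For smooth, strongly convex objectives, we determine the answer up to universal constants. Our algorithm, FedSPAN, has the same per-round budget of losses, gradients and messages as FedALIGN. It competes with the best subset of clients without knowing that subset or assuming that any two clients have similar gradients. If $K$ equally noisy participants share the priority minimizer, the optimal speedup is of order $\max\{\sqrt K,K/\kappa\}$, where $\kappa$ is the condition number. For fixed $\kappa$ and a fixed small tolerance, order $\log N$ rounds are necessary and sufficient for this guarantee among $N$ clients.

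## 1 Introduction

Federated Learning (FL) [2] trains a model on data that remain with $N$ clients. In Prioritized FL (PFL), introduced by Ravi and Shomorony [1], a subset $\mathcal P$ of the clients defines the objective

$$F(w)=\sum_{k\in\mathcal P}p_kF_k(w),\qquad w\in\mathbb R^d,$$

where the weights $p_k$ are positive and sum to one. The other clients are *free*. Let $w^*$ minimize $F$. The misalignment of free client $k$ is $\Gamma_k=F_k(w^*)-F_k^*$, where $F_k^*=\min F_k$.

FedALIGN [1] admits a free client when its loss is within a threshold $\epsilon_t$ of the priority loss. Suppose the objectives are $L$-smooth and $\mu$-strongly convex, and the stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. Put $\kappa=L/\mu$ and $r_0=\|w_0-w^*\|$. After $R$ rounds of $E$ local steps, with $T=RE$, the main theorem of [1] gives

$$\mathbb EF(w_T)-F^*\le\frac{C_1+C_2\theta_T\Gamma}{T+\gamma}+\rho_T,\qquad C_1=\frac{2L}{\mu^2}\big(\sigma^2+8(E-1)^2G^2\big)+\frac{4L^2}{\mu}r_0^2.\tag{1}$$

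Here $\gamma=\max\{8\kappa,E\}$, the term $C_2\theta_T\Gamma\ge0$ accounts for heterogeneity within $\mathcal P$, and $\rho_T$ is of order $\kappa$ times the average misalignment of the admitted clients.

**The Value of a Free Client.** The bound (1) charges for every admitted client, but gives no credit for the noise that it averages away. A better benchmark balances the two effects. Treat the priority clients together as participant $0$, with $\Gamma_0=0$, and let $\sigma_k^2$ bound the gradient variance of participant $k$. For a nonempty set $\mathcal S$ of participants, define

$$\Gamma_{\mathcal S}=\max_{k\in\mathcal S}\Gamma_k,\qquad v_{\mathcal S}=\frac1{\mu T\sum_{k\in\mathcal S}\sigma_k^{-2}},\qquad \rho_T^*=\min_{\mathcal S}\,(\Gamma_{\mathcal S}+v_{\mathcal S}).$$

The priority clients alone have statistical error of order $v_T:=v_{\{0\}}$, and $\rho_T^*\le v_T$.

**FedSPAN and Our Contributions.** We show that, given enough rounds, the dimension-free minimax error of PFL is

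$$\Psi_T=\min\Big\{\kappa\rho_T^*,\ \sqrt{v_T\,\rho_T^*}\Big\}\tag{2}$$

up to universal constants.

- Theorem 1 attains (2) without knowing any $\Gamma_k$. The bound has no persistent bias and does not involve $G$ or $\Gamma$. Any fraction of the free clients may be misaligned.
- Theorem 2 gives a matching lower bound for every condition number and every profile of variances and misalignments, even if that profile is known.
- Theorem 3 shows that the number of rounds must grow at least as $\log N$. One version of FedSPAN matches this growth.

**Why Selection Is Not Enough.** A client can share the priority minimizer and still propose a direction that increases $F$ (Section 4). Comparing losses or gradients at one common model can therefore reject useful clients. FedSPAN keeps a shared set of candidate models and asks each client for gradients at that client's *own* best candidate. The gradients of aligned clients then bring the set closer to $w^*$, while the other clients only add candidates.

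## 2 Problem Setting and Related Works

In each of $R$ rounds, the server sends one model to each client. The client returns its exact loss at that model and the average of $E$ stochastic gradients there. FedALIGN uses the same resources, including the exact losses in its admission rule. Unlike FedALIGN, we may send different models to different clients.

The priority clients always receive a common model, and their replies are averaged with weights $p_k$. They thus act as one participant with

$$F_0=F,\qquad \sigma_0^2=\sum_{k\in\mathcal P}p_k^2\sigma_k^2.$$

Let $\mathcal K$ consist of participant $0$ and the free clients, so $n:=|\mathcal K|\le N$. The server knows $L$, $\mu$ and the $\sigma_k$. For a probability vector $\lambda$ on $\mathcal K$, write $V(\lambda)=\sum_k\lambda_k^2\sigma_k^2$. The letter $C$ denotes a universal constant that may change between occurrences.

**Collaboration with Known Similarity.** Chayti et al. [4] and Even, Massoulié and Scaman [3] weight gradients using given bounds on client dissimilarity. The closest minimax result is [3]. Its guarantee for one target client assumes gradient similarity everywhere. When clients are compared only at their minimizers, it bounds the error averaged over all clients. Its strongly convex upper bound carries a factor $\kappa$, its lower bound is for $\kappa=1$, and its authors conjecture a factor $\sqrt\kappa$. We find that the factor in the statistical term is $\min\{\kappa,\sqrt K\}$ for $K$ participants that share only a minimizer, and is constant under uniform gradient similarity.

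**Adaptive Weighting.** Philippenko et al. [5] analyze weights defined through the true gradients. A helper counts towards their speedup when its gradient differs from the target's by less than the norm of the latter. Kiselman and Levy [6] learn weights for nonconvex objectives, with gradient biases that are stationary or uniformly bounded.

The closest algorithm to ours is MeritFed [7], which chooses weights by minimizing the target loss and can do so from loss values. Its guarantee compares with the clients whose distribution equals the target's. FedFomo [8] also uses losses to form client-specific combinations of models. These analyses do not give a speedup under alignment at $w^*$ alone.

**The Cost of Adaptation.** With noisy samples only, adapting to unknown source quality can be impossible [9, 10]. Positive results use additional structure, such as a small fraction of outlying tasks [11] or a large effective dimension [12]. Our result is consistent with these works because PFL supplies exact losses. Theorems 1 and 3 quantify how many are needed.

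**Borrowed Tools.** Minimizing over the span of past gradients, and using the resulting orthogonality, is classical for a single objective [13, 14]. We also use random finite differences [15], matching pursuit [16], the Johnson–Lindenstrauss lemma and Maurey's sampling argument (see [17]), and a constant-then-decaying step schedule [18]. Condition (5) below is a variant of the transfer condition of [19]. The division into near and far clients in Theorem 2 follows [3].

## 3 FedSPAN and Convergence Analysis

We first describe the algorithm and then state its guarantee and the lower bounds. Proofs are in the appendices.

### 3.1 FedSPAN

Fix a tolerance $\delta\in(0,1/2]$ and set

$$\ell=\Big\lceil\ln\frac{\kappa^3}\delta\Big\rceil,\quad j_0=\lceil256\kappa\rceil,\quad H=j_0\ell,\quad \varepsilon=\frac1{256\sqrt\kappa},\quad \zeta^2=\mu v_{\mathcal K}.$$

**Probing with losses.** Let $\Pi$ be a matrix with rows $\pi_1,\dots,\pi_m$. In $m+1$ rounds, the server can form the differences $b_i=(F_k(z+h\pi_i)-F_k(z))/h$. Smoothness gives $\|b-\Pi\nabla F_k(z)\|\le Lh\|\Pi\|_F^2/2$. We choose $h>0$ so that this is at most $\zeta/\sqrt\kappa$, and call $b$ a *$\Pi$-probe* at $z$. Stochastic gradients from these rounds are discarded.

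**Stages.** Start with the candidate set $\mathcal Y_0=\{w_0\}$. Each stage $s=0,\dots,3H$ has three steps.

1. *Search.* Using probes, find a model $z_{k,s}$ for each $k\in\mathcal K$, in parallel.
2. *Sample.* Send $z_{k,s}$ to participant $k$ for $\lfloor R/(8H)\rfloor$ rounds. Let $g_{k,s}$ be the average of the returned gradients.
3. *Expand.* Form $\mathcal Y_{s+1}$ from these gradients.

The output $\hat w$ is the model among $z_{0,0},\dots,z_{0,3H}$ with the smallest priority loss. There are two versions of the first and third steps.

**Subspace version.** Here $\mathcal Y_s$ is an affine subspace. Let the rows of $\Pi$ be an orthonormal basis of $\mathcal Y_s-w_0$. Search starts at $w_0$ and performs $\lceil\kappa\ell\rceil$ updates $z\leftarrow z-\Pi^\top b/L$, where $b$ is a $\Pi$-probe at $z$. Expand sets

$$\mathcal Y_{s+1}=\mathcal Y_s+\operatorname{span}\{g_{k,s}:k\in\mathcal K\}.$$

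**List version.** Here $\mathcal Y_s$ is finite. Every probe matrix is freshly drawn, with $m=\lceil C\kappa^3\ell\ln(2N)\rceil$ rows and independent $\mathcal N(0,1/m)$ entries.

Search starts at $w_0$ and runs for at most $J=\lceil\kappa\ell/(8\varepsilon^2)\rceil$ iterations. Each iteration takes a probe $b$ at $z$ and computes

$$t=\max_{u\in U}\,-\langle b,\Pi u\rangle,\qquad U=\Big\{\frac{y-z}{\|y-z\|}:y\in\mathcal Y_s,\ y\ne z\Big\}.$$

Search stops if $U$ is empty or $t\le8\varepsilon\|b\|+12\zeta$. Otherwise it sets $z\leftarrow z+tu/L$ for a maximizing $u$.

Before Sample, the server takes one more probe $b_k$ at each $z_{k,s}$, with a common matrix. Let $q=\lceil\varepsilon^{-2}\rceil$. For every tuple $I\in\mathcal K^q$ and every level $\nu\in\{\sigma_k^2/i:k\in\mathcal K,\ 1\le i\le n\}$, it solves

$$\min_{\lambda:\,V(\lambda)\le\nu}\ \Big\|\sum_k\lambda_kb_k-\frac1q\sum_{i=1}^qb_{I_i}\Big\|+\varepsilon\sum_k\lambda_k\|b_k\|\tag{3}$$

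over probability vectors. Let $\Lambda_s$ contain one minimizer of each feasible problem. Put

$$j_s=j_0+\max\{s-H,0\},\qquad \mathcal J_s=\{j_s\}\cup\{H,2H,\dots,\lceil\kappa\rceil H\}.$$

Expand sets

$$\mathcal Y_{s+1}=\{z_{k,s}:k\in\mathcal K\}\cup\Big\{y-\frac{16}{\mu j}\sum_k\lambda_kg_{k,s}:y\in\mathcal Y_s,\ j\in\mathcal J_s,\ \lambda\in\Lambda_s\Big\}.$$

The subspace version runs in polynomial time. The list version needs far fewer rounds when $N$ is large, but its lists can have size $(2N)^{O(\kappa^2\ell)}$.

### 3.2 Convergence Analysis

**Assumption 1** (Smoothness). Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2** (Convexity). Every $F_k$ is $\mu$-strongly convex.

**Assumption 3** (Gradient Noise). Given the past and the queried models, the stochastic gradients in a round are independent and unbiased. Those of client $k$ have variance at most $\sigma_k^2$, where $\sigma_k>0$.

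The bounded-gradient assumption of [1] is not needed.

**Theorem 1** (Convergence). *Under Assumptions 1–3, suppose that*

$$R\ge CN\kappa^3\ell^3\ \ \text{(subspace version)}\qquad\text{or}\qquad R\ge C\kappa^6\ell^3\ln(2N)\ \ \text{(list version)}.\tag{4}$$

*(i) In every dimension, FedSPAN satisfies*

$$\mathbb EF(\hat w)-F^*\le C\big(\Psi_T+\delta\mu r_0^2\big).$$

*(ii) Suppose a nonempty set $\mathcal S\subseteq\mathcal K$ and numbers $A\ge1$ and $\beta\ge\Gamma_{\mathcal S}$, all unknown to the server, satisfy*

$$F(w)-F^*\le A\big(F_k(w)-F_k^*+\beta\big)\quad\text{for all }w\text{ and all }k\in\mathcal S.\tag{5}$$

*Then the same bound holds with $A(\beta+v_{\mathcal S})$ in place of $\Psi_T$.*

For fixed $N$ and $\kappa$, condition (4) allows $\delta=\exp(-\Omega(R^{1/3}))$. The last term therefore decays faster than any power of $R$.

**Theorem 2** (Optimality). *Fix $L\ge\mu>0$, $T$, the priority weights, the variances $\sigma_k^2$, and bounds $\bar\Gamma_k\ge0$ for the free clients. Define $\rho_T^*$ and $\Psi_T$ from these bounds. Consider any algorithm with unlimited communication that uses at most $T$ stochastic gradients per client and at most $Q$ exact losses in total. If $d\ge2Q$, there is an instance satisfying Assumptions 1–3, with $\Gamma_k\le\bar\Gamma_k$ and $\mu r_0^2\le\rho_T^*$, on which*

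$$\mathbb EF(\hat w)-F^*\ge\Psi_T/5376.$$

**Theorem 3** (Necessary Number of Losses). *Let $Q,K\ge1$ be integers and $L=\mu$. Suppose there are one priority client and at least $K(121K)^Q$ free clients, all with the same variance bound. Consider any algorithm that uses at most $T$ stochastic gradients per client and at most $Q$ priority losses. There is an instance in dimension $2Q$ with*

$$\Psi_T\le\frac{3v_T}{2K},\qquad \mu r_0^2\le25v_T,\qquad \mathbb EF(\hat w)-F^*\ge\frac{v_T}{384}.$$

Taking $Q=R$ and $K$ a large constant shows that, for a small fixed $\delta$, no algorithm satisfies Theorem 1(i) with $R=o(\log N)$.

**The optimal trade-off $\rho_T^*$.** The benchmark also competes with every weighting of the participants. For any probability vector $\lambda$,

$$\rho_T^*\le2\sum_k\lambda_k\Gamma_k+\frac{4V(\lambda)}{\mu T}.$$

Indeed, the set $\mathcal S=\{k:\Gamma_k\le2\sum_i\lambda_i\Gamma_i\}$ has weight at least $1/2$ by Markov's inequality. Cauchy–Schwarz then gives $1/4\le V(\lambda)\sum_{k\in\mathcal S}\sigma_k^{-2}$.

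**The incentive for free clients.** FedSPAN treats all participants alike until it selects the output. Theorem 1 therefore also holds, in the same run, for the best model $z_{i,s}$ of each free client $i$, with $F_i$ as the target and misalignment measured at the minimizer of $F_i$.

**Consistency with the FedALIGN bound.** Take $\delta=1/(2R)$, run FedSPAN if (4) holds, and otherwise run minibatch SGD on the priority clients. Under the hypotheses of [1], this procedure has error $O(C_1/(T+\gamma))$ for every $R\ge1$ (Appendix A.4). Up to a universal constant, it thus improves on (1) at every horizon.

## 4 Examples

**Clients that share a minimizer.** Suppose $K$ participants, including participant $0$, have $\Gamma_k=0$ and variance bound $\sigma^2$. Whatever the misalignment of the others,

$$\Psi_T\le\frac{\sigma^2}{\mu T}\min\Big\{\frac1{\sqrt K},\frac\kappa K\Big\},$$

with equality if there are no others. By Theorems 1 and 2, the optimal speedup is of order $\sqrt K$ up to $K=\kappa^2$ and $K/\kappa$ beyond that. For $T\ge\gamma$, the noise term of (1) is larger by a factor of order $\max\{\kappa\sqrt K,K\}$.

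Such clients need not have similar gradients. Let $F(w)=(w_1^2+9w_2^2)/2$ and $F_1=F\circ O$, where $O$ is the reflection across the line through $0$ and $x=(3,1)$. Then $\Gamma_1=0$, but $\nabla F(x)=(3,9)$ and $\nabla F_1(x)=(7.8,-5.4)$ have a negative inner product.

**Clients with similar gradients.** Suppose that, for some $c\in[0,1)$ and every $k\in\mathcal S$,

$$\|\nabla F_k-\nabla F\|\le\sqrt{\mu\beta_0}+c\|\nabla F\|\quad\text{everywhere}.$$

This covers the uniform bound in [3], the useful helpers in [5], and the identical clients in [7]. Evaluating at $w^*$ gives $\Gamma_k\le\beta_0/2$.

Put $\phi=F(w)-F^*$. Along the gradient flow of $F$, the quantity $\sqrt{F-F^*}$ decreases at rate at least $\sqrt{\mu/2}\,\|\nabla F\|$. The flow from $w$ to $w^*$ therefore has length at most $\sqrt{2\phi/\mu}$. Integrating $\nabla F_k$ along it gives

$$F_k(w)-F_k^*\ge(1-c)\phi-\sqrt{2\beta_0\phi}\ge\frac{1-c}2\phi-\frac{\beta_0}{1-c}.$$

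Thus (5) holds with $A=2/(1-c)$ and $\beta=\beta_0/(1-c)$. For fixed $c$, the leading error is $O(\beta_0+v_{\mathcal S})$. This removes the factor $\kappa$ from the variance terms of [3, 5, 7] in our setting.

**Matching losses with misaligned clients.** Let $F(w)=\frac\mu2(w-1)^2$ and $F_1(w)=\frac\mu2(w+1)^2$, with equal amounts of data, exact gradients and $w_0=0$. The losses agree at $0$, so FedALIGN admits the free client for every $\epsilon_t>0$. The two local updates cancel, and the error stays at $\mu/2$ even if $\epsilon_t\to0$. The error of FedSPAN tends to zero.

## 5 Concluding Remarks

We determined the minimax value of free clients under the misalignment measure of [1], and attained it without knowing which clients are aligned. The result assumes full participation and, as in [1], exact losses. We have not optimized the constants or the powers of $\kappa$ and $\ell$ in (4), and we have not tested the algorithm experimentally. We do not know whether rate (2) can be attained with a number of rounds logarithmic in $N$ and a running time polynomial in all parameters.

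## A Proof of Theorem 1

We track the distance from $w^*$ to the candidate set. Both versions share the same one-stage inequality.

### A.1 Definitions and preliminaries

Write

$$D_s=\operatorname{dist}(w^*,\mathcal Y_s)^2,\qquad \phi_{k,s}=F_k(z_{k,s})-F_k^*,\qquad \tilde\rho=\rho_T^*+\delta\mu r_0^2/\kappa.$$

Since $v_{\mathcal K}\le v_{\mathcal S}$ for every $\mathcal S$, we have $\zeta^2/\mu\le\rho_T^*$. We repeatedly use

$$2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$$

for $L$-smooth, $\mu$-strongly convex $f$, including restrictions to affine subspaces. By smoothness and Young's inequality,

$$\Delta_k:=F_k(w_0)-F_k^*\le\Gamma_k+\|\nabla F_k(w^*)\|r_0+\tfrac L2r_0^2\le2\Gamma_k+Lr_0^2.$$

Define $\omega_k\ge0$ by $\omega_k^2=2Le^{-\ell}\Delta_k+225\zeta^2$. As $e^{-\ell}\le\delta/\kappa^3$,

$$\omega_k^2/\mu\le4\Gamma_k+225\tilde\rho.\tag{6}$$

**Round count.** Probing takes at most $(3H+1)\lceil\kappa\ell\rceil(3nH+1)$ rounds in the subspace version and $(3H+1)(J+1)(m+1)$ in the list version. Under (4), this is at most $R/2$, and $R\ge8H$. Sampling also takes at most $R/2$ rounds. Each $g_{k,s}$ averages $B\ge T/(16H)$ stochastic gradients.

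**Accurate probes.** Call $\Pi$ *$\alpha$-accurate* on a set $X$ if

$$|\langle\Pi x,\Pi x'\rangle-\langle x,x'\rangle|\le\alpha\|x\|\|x'\|\quad\text{for all }x,x'\in X.$$

The Johnson–Lindenstrauss lemma, in its inner-product form, says that for finite $X$ and $\alpha,p\in(0,1)$, our Gaussian matrix has this property with probability at least $1-p$ when $m\ge C\alpha^{-2}\ln(2|X|/p)$.

In the list version, let $\mathcal G_s$ be the event that, in all stages up to and including $s$:

- every Search matrix is $\varepsilon$-accurate on the current set $U\cup\{\nabla F_k(z)\}$;
- every common matrix is $\varepsilon^2$-accurate on the $n$ gradients that it probes.

Each of these sets is determined before its matrix is drawn. The recursion $|\mathcal Y_{s+1}|\le n+(\kappa+2)n^{q+2}|\mathcal Y_s|$ gives $\ln|\mathcal Y_s|\le C\kappa^2\ell\ln(2N)$. There are at most $(3H+1)(nJ+1)$ matrices, and the logarithm of this number is at most $C(\ell+\ln(2N))$. Our choice of $m$ and a union bound therefore give

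$$\mathbb P(\mathcal G_{3H})\ge1-\delta/\kappa.$$

In the subspace version, let $\mathcal G_s$ be the whole sample space.

**Lemma A.1** (No candidate offers a steep descent). *On $\mathcal G_s$, let $z=z_{k,s}$ and $a=\nabla F_k(z)$. For all $y\in\mathcal Y_s$,*

$$\langle a,z-y\rangle\le W\|z-y\|,\qquad W:=\frac{\|a\|}{12\sqrt\kappa}+\omega_k.\tag{7}$$

*Moreover, $W^2\le\mu\phi_{k,s}/36+2\omega_k^2$.*

*Proof.* The last claim follows from $\|a\|^2\le2L\phi_{k,s}$. In the rest of the proof, $a$ denotes the gradient at the current Search iterate.

In the subspace version, let $\psi=F_k(z)-\min_{\mathcal Y_s}F_k$. By smoothness, one update gives

$$\psi^+\le\psi-\frac{\|\Pi a\|^2}{2L}+\frac{\|b-\Pi a\|^2}{2L}\le\Big(1-\frac1\kappa\Big)\psi+\frac{\zeta^2}{2L\kappa}.$$

At the end, $\|\Pi a\|^2\le2L\psi\le2Le^{-\ell}\Delta_k+\zeta^2\le\omega_k^2$. Since $z-y$ lies in the row space of $\Pi$, (7) follows.

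In the list version, put $\tau=\varepsilon\|a\|+2\zeta$. Accuracy gives

$$|\langle b,\Pi u\rangle-\langle a,u\rangle|\le\tau\quad(u\in U),\qquad \tfrac12\|a\|-\zeta\le\|b\|\le2\|a\|+\zeta.$$

If Search stops, every $u\in U$ satisfies $-\langle a,u\rangle\le t+\tau\le17\varepsilon\|a\|+15\zeta\le W$, which proves (7).

If it does not stop, then $t>4\varepsilon\|a\|+8\zeta=4\tau$, so the chosen direction has $-\langle a,u\rangle\ge3t/4$. The update reduces $F_k$ by at least

$$\frac{3t^2}{4L}-\frac{t^2}{2L}\ge\frac{4\varepsilon^2\|a\|^2}L\ge\frac{8\varepsilon^2}\kappa\big(F_k(z)-F_k^*\big).$$

After $J$ such updates, $\|a\|^2\le2Le^{-\ell}\Delta_k\le\omega_k^2$, which again proves (7). ∎

**Lemma A.2** (Every subset has a representative). *Fix a nonempty $\mathcal S\subseteq\mathcal K$. Let $\lambda$ be the probability vector proportional to $\sigma_k^{-2}$ on $\mathcal S$ and zero elsewhere. Write $a_k=\nabla F_k(z_{k,s})$ and $\bar\phi=\sum_k\lambda_k\phi_{k,s}$. In the list version, on $\mathcal G_s$, there is $\lambda'\in\Lambda_s$ with*

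$$V(\lambda')\le2V(\lambda),\qquad \Big\|\sum_k(\lambda'_k-\lambda_k)a_k\Big\|^2\le\frac{\mu\bar\phi}{64}+32\zeta^2.\tag{8}$$

*Proof.* If $\sigma_*^2$ is the smallest variance bound in $\mathcal S$, then $V(\lambda)\in[\sigma_*^2/n,\sigma_*^2]$. Hence one of the levels $\nu$ lies in $[V(\lambda),2V(\lambda)]$.

Put $\alpha_a^2=\sum_k\lambda_k\|a_k\|^2$ and $\alpha_b^2=\sum_k\lambda_k\|b_k\|^2$. If $I_1,\dots,I_q$ are drawn independently from $\lambda$, the mean squared distance between $q^{-1}\sum_ib_{I_i}$ and $\sum_k\lambda_kb_k$ is at most $\alpha_b^2/q\le\varepsilon^2\alpha_b^2$. Fix a tuple with distance at most $\varepsilon\alpha_b$.

For this tuple and level, $\lambda$ is feasible in (3) with value at most $2\varepsilon\alpha_b$. The selected minimizer $\lambda'$ has no larger value. With $c=\lambda'-\lambda$, the triangle inequality gives

$$\Big\|\sum_kc_kb_k\Big\|+\varepsilon\sum_k|c_k|\|b_k\|\le4\varepsilon\alpha_b.$$

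Let $u=\sum_kc_ka_k$. By $\varepsilon^2$-accuracy,

$$\|u\|^2\le\|\Pi u\|^2+\varepsilon^2\Big(\sum_k|c_k|\|a_k\|\Big)^2.$$

Also $\|c\|_1\le2$, $\|a_k\|\le2\|b_k\|+2\zeta$ and $\alpha_b\le2\alpha_a+\zeta$. Therefore

$$\|u\|\le\Big\|\sum_kc_kb_k\Big\|+2\varepsilon\sum_k|c_k|\|b_k\|+3\zeta\le8\varepsilon\alpha_b+3\zeta\le16\varepsilon\alpha_a+4\zeta.$$

Squaring and using $\alpha_a^2\le2L\bar\phi$ proves (8). ∎

### A.2 One-stage progress

Let $\mathbb E_s$ denote expectation given everything before the Sample step of stage $s$. This information determines $\mathcal G_s$, the $z_{k,s}$ and $\Lambda_s$.

**Lemma A.3** (One stage). *In either version, on $\mathcal G_s$, every nonempty $\mathcal S\subseteq\mathcal K$ and every $j\in\mathcal J_s$ satisfy*

$$\mu\,\mathbb E_sD_{s+1}\le\Big(1-\frac2j\Big)\mu D_s-\frac{16}j\min_{k\in\mathcal S}\phi_{k,s}+C\Big(\frac{\Gamma_{\mathcal S}+\tilde\rho}j+\frac{Hv_{\mathcal S}}{j^2}\Big).$$

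The proof is in Appendix A.3. Because the lemma holds for all $\mathcal S$ and $j$ at once, we may choose them using quantities that the server does not know.

Put $x_s=\mu\mathbb E[D_s\mathbf 1_{\mathcal G_s}]$. Since $\mathcal G_{s+1}\subseteq\mathcal G_s$, multiplying the lemma by $\mathbf 1_{\mathcal G_s}$ and taking expectations bounds $x_{s+1}$.

**Stages $0$ to $2H-1$.** Choose $j=j_s$ and a set $\mathcal S$ attaining $\rho_T^*$. Then

$$x_{s+1}\le\Big(1-\frac2j\Big)x_s+C\tilde\rho\Big(\frac1j+\frac H{j^2}\Big).\tag{9}$$

In the first $H=j_0\ell$ stages, $j=j_0$, so

$$x_H\le e^{-2\ell}\mu r_0^2+C(1+\ell)\tilde\rho\le C\ell\tilde\rho.$$

In the next $H$ stages, $j$ runs from $j_0$ to $j_0+H-1\le2H$. Multiplying (9) by $j(j-1)$ and telescoping gives $H^2x_{2H}\le j_0^2x_H+CH^2\tilde\rho$. Hence $x_{2H}\le C\tilde\rho$.

**Stages $2H$ to $3H-1$.** Now take any nonempty $\mathcal S$, any integer $1\le t\le\lceil\kappa\rceil$, and $j=tH$. Bound $1-2/j$ by one, sum the lemma over these stages, and multiply by $t/16$. This gives

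$$\frac1H\sum_{s=2H}^{3H-1}\mathbb E\Big[\mathbf 1_{\mathcal G_s}\min_{k\in\mathcal S}\phi_{k,s}\Big]\le C\Big(t\tilde\rho+\Gamma_{\mathcal S}+\frac{v_{\mathcal S}}t\Big).\tag{10}$$

Both versions have $z_{0,0}=w_0$, so the output always has error at most $Lr_0^2/2$. Consequently, for every $s\le3H$,

$$\mathbb EF(\hat w)-F^*\le\mathbb E[\phi_{0,s}\mathbf 1_{\mathcal G_s}]+\delta\mu r_0^2/2.\tag{11}$$

**Proof of part (ii).** Let $w_k^*$ minimize $F_k$. For all $w$,

$$F(w)-F^*\le L\|w-w_k^*\|^2+L\|w_k^*-w^*\|^2\le2\kappa\big(F_k(w)-F_k^*+\Gamma_k\big).\tag{12}$$

We may therefore assume $A\le2\kappa$.

On $\mathcal G_{s+1}$, let $z=z_{0,s+1}$ and $y\in\mathcal Y_{s+1}$. Strong convexity and Lemma A.1 give

$$F(z)-F(y)\le W\|z-y\|-\frac\mu2\|z-y\|^2\le\frac{W^2}{2\mu}\le\frac{\phi_{0,s+1}}{72}+\frac{\omega_0^2}\mu.$$

By (6), $\phi_{0,s+1}\le2(F(y)-F^*)+C\tilde\rho$. Every $z_{k,s}$ belongs to $\mathcal Y_{s+1}$, so (5) yields

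$$\phi_{0,s+1}\le2A\Big(\min_{k\in\mathcal S}\phi_{k,s}+\beta\Big)+C\tilde\rho.$$

Together with (11) and (10) at $t=1$, this bounds the error by $CA(\tilde\rho+\beta+v_{\mathcal S})+\delta\mu r_0^2/2$. Part (ii) follows because $\rho_T^*\le\beta+v_{\mathcal S}$ and $A\le2\kappa$.

**Proof of part (i).** By (12), part (ii) applies to a set attaining $\rho_T^*$, with $A=2\kappa$ and $\beta=\Gamma_{\mathcal S}$. This gives the bound $C(\kappa\rho_T^*+\delta\mu r_0^2)$, which suffices if $\sqrt{v_T/\rho_T^*}\ge\kappa$.

Otherwise, apply (10) with $\mathcal S=\{0\}$ and $t=\lceil\sqrt{v_T/\rho_T^*}\rceil\le\lceil\kappa\rceil$. Since $v_T\ge\rho_T^*$, its right side is at most $C(\sqrt{v_T\rho_T^*}+\delta\mu r_0^2)$. Inequality (11) completes the proof. ∎

### A.3 Proof of Lemma A.3

Drop the index $s$ from $D_s$, $z_{k,s}$, $g_{k,s}$ and $\phi_{k,s}$. Put $d_k=\|z_k-w^*\|$, and recall that $j\ge256\kappa$.

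**Case 1: $d_k^2\le D/2$ for some $k\in\mathcal S$.** Since $z_k\in\mathcal Y_{s+1}$, we have $D_{s+1}\le D/2$. Smoothness gives $\phi_k\le2\Gamma_k+Ld_k^2$, exactly as for $\Delta_k$. Hence

$$\mu D_{s+1}+\frac{16}j\phi_k\le\Big(\frac12+\frac1{32}\Big)\mu D+\frac{32\Gamma_{\mathcal S}}j\le\Big(1-\frac2j\Big)\mu D+\frac{32\Gamma_{\mathcal S}}j.$$

This proves the lemma in this case.

**Case 2: $d_k^2>D/2$ for all $k\in\mathcal S$.** Let $y$ be a point of $\mathcal Y_s$ nearest to $w^*$, and let $a_k=\nabla F_k(z_k)$. For $k\in\mathcal S$, we have $\|z_k-y\|\le3d_k$. Strong convexity, Lemma A.1 and Young's inequality give

$$\begin{aligned}
\langle a_k,y-w^*\rangle&=\langle a_k,z_k-w^*\rangle-\langle a_k,z_k-y\rangle\\
&\ge\phi_k-\Gamma_k+\frac\mu2d_k^2-3Wd_k\\
&\ge\phi_k-\Gamma_k+\frac\mu4d_k^2-\frac{9W^2}\mu\\
&\ge\frac34\phi_k+\frac\mu8D-\Gamma_k-\frac{18\omega_k^2}\mu.
\end{aligned}\tag{13}$$

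Thus gradients taken at different models all correlate with the same vector $y-w^*$, up to the stated errors.

Take $\lambda$, $\lambda'$ and $\bar\phi$ as in Lemma A.2. In the subspace version take $\lambda'=\lambda$, which also satisfies (8). Put

$$\bar a=\sum_k\lambda_ka_k,\qquad u=\sum_k(\lambda_k'-\lambda_k)a_k,\qquad \eta=\frac{16}{\mu j}\le\frac1{16L}.$$

In both versions, $y-\eta\sum_k\lambda'_kg_k$ belongs to $\mathcal Y_{s+1}$. Both $y$ and $\lambda'$ are determined before sampling, so Assumption 3 gives

$$\mathbb E_sD_{s+1}\le D-2\eta\langle\bar a+u,y-w^*\rangle+\eta^2\|\bar a+u\|^2+\frac{2\eta^2V(\lambda)}B.$$

By (13), (6), Young's inequality and $\|\bar a\|^2\le2L\bar\phi$,

$$\begin{aligned}
-2\langle\bar a,y-w^*\rangle&\le-\tfrac32\bar\phi-\tfrac\mu4D+C(\Gamma_{\mathcal S}+\tilde\rho),\\
-2\langle u,y-w^*\rangle&\le\tfrac\mu8D+8\|u\|^2/\mu,\\
\eta\|\bar a+u\|^2&\le\tfrac14\bar\phi+\|u\|^2/\mu.
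\end{aligned}$$

By (8), $9\|u\|^2/\mu\le\bar\phi/4+288\tilde\rho$. Combining these bounds,

$$\mathbb E_sD_{s+1}\le\Big(1-\frac{\eta\mu}8\Big)D-\eta\bar\phi+C\eta(\Gamma_{\mathcal S}+\tilde\rho)+\frac{2\eta^2V(\lambda)}B.$$

Finally, $\bar\phi\ge\min_{k\in\mathcal S}\phi_k$, $V(\lambda)=\mu Tv_{\mathcal S}$ and $B\ge T/(16H)$. Multiplying by $\mu$ proves the lemma. ∎

### A.4 Extension to every number of rounds

We prove the comparison with (1), where all clients have variance bound $\sigma^2$ and hence $\sigma_0\le\sigma$. Only the gradient bound at $w_0$ is needed, and it gives $G^2\ge\|\nabla F(w_0)\|^2\ge2\mu\Delta_0$.

Using the $G^2$ term of $C_1$ when $E\ge2$, and the $r_0^2$ term when $E=1$, we get $C_1\ge2\kappa\sigma^2/\mu+8\kappa E\Delta_0$. Since $T+\gamma\le E(R+8\kappa)$,

$$\frac{C_1}{T+\gamma}\ge\frac{2\kappa Z}{R+8\kappa}\ge\frac{2Z}{9R},\qquad Z:=\frac{\sigma^2}{\mu E}+\Delta_0.$$

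If (4) holds with $\delta=1/(2R)$, Theorem 1 and $\Psi_T\le v_T$ bound the error by $CZ/R$.

Otherwise, run minibatch SGD on $F$ with steps $2/(\mu j)$ for $j=\lceil2\kappa\rceil,\dots,\lceil2\kappa\rceil+R-1$. By smoothness, its expected error obeys

$$\phi^+\le\Big(1-\frac2j\Big)\phi+\frac{2\kappa\sigma^2}{\mu Ej^2}.$$

Multiplying by $j(j-1)$ and telescoping bounds the final error by $C\kappa Z/(R+\kappa)$. In both cases the error is $O(C_1/(T+\gamma))$. ∎

## B Proofs of the Lower Bounds

By translation, take $w_0=0$.

### B.1 Estimation with exact losses

**Lemma B.1.** *Let each client have objective $F_k(w)=f_k(w)-\alpha_k\langle\theta,w\rangle$, where $f_k$ and $\alpha_k$ are known, and independent gradient noise $\mathcal N(0,\sigma_k^2I_d/d)$. Suppose an algorithm uses at most $T$ gradients per client and at most $d/2$ losses from clients with $\alpha_k\ne0$. Put $\mathcal I=T\sum_k\alpha_k^2/\sigma_k^2$. For every $r>0$, there is $\theta$ with $\|\theta\|\le5r$ and*

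$$\mathbb E\|\hat w-\theta\|^2\ge\frac1{96(r^{-2}+\mathcal I)}.$$

*Proof.* Draw $\theta\sim\mathcal N(0,r^2I_d/d)$ and condition on the algorithm's internal randomness. Wherever it is queried, a gradient of client $k$ is equivalent to an observation of $\alpha_k\theta$ plus Gaussian noise. Reveal all $T$ such observations from every client in advance. The posterior is then Gaussian with covariance $\tau^2I_d$, where

$$\tau^2=\frac1{d(r^{-2}+\mathcal I)}.$$

Each informative loss reveals one linear functional of $\theta$, chosen from the information already available. By induction on these queries, the final posterior is Gaussian with covariance $\tau^2P$, where $P$ is an orthogonal projection of some rank $d'\ge d/2$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian probability [20]. Together with the Paley–Zygmund inequality, this gives, conditionally on the observations,

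$$\mathbb P\big(\|\hat w-\theta\|^2\ge\tau^2d/4\big)\ge\mathbb P\big(\chi^2_{d'}\ge d'/2\big)\ge\frac{d'}{4(d'+2)}\ge\frac1{12}.$$

By Markov's inequality, $\mathbb P(\|\theta\|>5r)\le1/25$. So, with probability greater than $1/24$, both $\|\theta\|\le5r$ and $\|\hat w-\theta\|^2\ge\tau^2d/4$. Averaging over $\theta$ proves the claim. ∎

### B.2 Proof of Theorem 2

Write $\rho=\rho_T^*$, and set

$$h=\mu\min\{\kappa,\sqrt{v_T/\rho}\},\qquad r^2=\frac\rho{25\mu},\qquad \mathcal S=\{0\}\cup\{k\notin\mathcal P:\bar\Gamma_k\le\rho/2\}.$$

Then $\mu\le h\le L$ and $h\rho/\mu=\Psi_T$. The definition of $\rho$ gives $v_{\mathcal S}\ge\rho/2$.

With Gaussian noise as in Lemma B.1, define

$$F_k(w)=\begin{cases}\frac h2\|w\|^2-h\,\dfrac{p_k\sigma_k^2}{\sigma_0^2}\langle\theta,w\rangle,&k\in\mathcal P,\\[4pt] \frac\mu2\|w\|^2-\mu\langle\theta,w\rangle,&k\text{ free},\ k\in\mathcal S,\\[2pt] \frac\mu2\|w\|^2,&k\text{ free},\ k\notin\mathcal S.\end{cases}$$

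Then $F(w)-F^*=\frac h2\|w-\theta\|^2$. For $\|\theta\|\le5r$, we have $\mu r_0^2\le\rho$. The free clients in $\mathcal S$ have $\Gamma_k=0$, and the others have $\Gamma_k\le\rho/2<\bar\Gamma_k$. All these instances are therefore admissible.

The information in Lemma B.1 satisfies

$$\mathcal I\le\frac{Th^2}{\sigma_0^2}+T\mu^2\sum_{k\in\mathcal S}\sigma_k^{-2}=\frac{h^2}{\mu v_T}+\frac\mu{v_{\mathcal S}}\le\frac{3\mu}\rho.$$

Hence $r^{-2}+\mathcal I\le28\mu/\rho$, and some admissible $\theta$ has

$$\mathbb EF(\hat w)-F^*\ge\frac h2\cdot\frac\rho{96\cdot28\mu}=\frac{\Psi_T}{5376}.\qquad∎$$

### B.3 Proof of Theorem 3

Let $d=2Q$, $r^2=v_T/\mu$ and $F(w)=\frac\mu2\|w\|^2-\mu\langle\theta,w\rangle$. By the volume bound for coverings, the ball of radius $5r$ has an $(r/\sqrt K)$-net of size at most

$$(1+10\sqrt K)^{2Q}\le(121K)^Q.$$

For each net point $c$, give $K$ free clients the objective $\frac\mu2\|w-c\|^2$. Give any remaining free clients the objective $\frac\mu2\|w\|^2$. Use Gaussian noise as in Lemma B.1.

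For every $\|\theta\|\le5r$, we have $\mu r_0^2\le25v_T$. The $K$ clients at a net point nearest to $\theta$ form a set $\mathcal S$ with $\Gamma_{\mathcal S}\le v_T/(2K)$ and $v_{\mathcal S}=v_T/K$. Since $\kappa=1$, it follows that $\Psi_T\le3v_T/(2K)$.

No free client's objective depends on $\theta$. Lemma B.1 therefore applies with $\mathcal I=\mu/v_T=r^{-2}$, and some $\theta$ in the ball has

$$\mathbb EF(\hat w)-F^*\ge\frac\mu2\cdot\frac{r^2}{192}=\frac{v_T}{384}.\qquad∎$$
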